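\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Steady synaptic weights in a LIF neural network\\
with Hebbian learning: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perthame, Salort and Wainrib introduced a noisy leaky integrate-and-fire (LIF)
network in which the synaptic weights follow a Hebbian rule. They proved that it
has infinitely many steady states when the input is bounded and continuous, and
the learning strength has the sign of the weight and is bounded away from zero
and infinity. We give a short proof. The total mass of a candidate state is its
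activity multiplied by an average of interspike times, and the theorem is read
off from this identity.

The same proof gives uniqueness of the state carried by an interval
$(-\varphi,0)$ when the input and the response function are nondecreasing; the
original argument needs a linear response. We also show that every weak steady
state has the explicit form used in the construction.
\end{abstract}

\section{Introduction}

Hebb's principle \cite{Hebb} says that a connection grows when the cells it joins
are active together. Mean-field equations for integrate-and-fire neurons
\cite{BH,CCP} usually contain one fixed connectivity parameter, and so cannot
express it. Perthame, Salort and Wainrib \cite{PSW} turned this parameter into a
variable $w$, transported by a learning rule. Their model has since been studied
numerically \cite{HHZ,ZWZ} and is reviewed in \cite{CR}.

We regard as the main result of \cite{PSW} its theorem on the complete model:
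learning admits infinitely many steady weight distributions, given by an explicit
formula. This is Theorem~6.1 there, made precise by Proposition~6.2 (we use the
numbering of the arXiv version). It is restated as \cite[Theorem~1.49]{CR}, and
we know of no proof other than the original one. That proof treats the total
activity $\bar N$ as the unknown of a fixed point problem. The endpoint of the
support becomes an implicit function of $\bar N$, which is estimated together
with its derivative. The fixed point map is then differentiated, once for
existence and twice for uniqueness. This requires a lower bound for a normalizing
constant and the signs of three of its derivatives \cite[Lemma~3.2]{PSW}.

We keep the ansatz and the intervals of \cite{PSW}, but we take the support as the
unknown. The proof then consists of two observations.
\begin{enumerate}
\item Every bounded set $A$ of positive measure carries an explicit solution of
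the nonlinear equation. Only its total mass may be wrong.
\item This mass is the total activity multiplied by an average over $A$ of the
mean interspike time. When $A$ is a growing interval of negative weights, it
passes continuously from $0$ to $\infty$.
\end{enumerate}
For uniqueness, we note that an average cannot decrease when larger values are
added to it. The implicit function, the derivatives and the convexity argument all
disappear. About a single neuron we need only know that its mean interspike time
is a positive, continuous and decreasing function of the current. This fact is
classical \cite{Siegert,VL,CCP}, and we include its proof. Our mass identity is
the structured analogue of the scalar equation used in \cite[Section~3]{CCP} for
a homogeneous network.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:single} solves the
equation for one subnetwork. The main theorem is stated in
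Section~\ref{sec:learning}, and its proof ends in Section~\ref{sec:end}. What
follows is not needed for that proof. Section~\ref{sec:all} shows that the ansatz
misses no weak steady state. Sections~\ref{sec:fixed} and~\ref{sec:noise} derive
the existence, discrimination and small noise theorems of \cite{PSW} from the
formulas of Section~\ref{sec:single}. The remaining theorem of \cite{PSW}, on
output signals, needs a stronger decay assumption than the printed one; we give a
counterexample and a corrected statement.

\section{The structured LIF model with a learning rule}
\label{sec:model}

We fix a noise level $a>0$, reset and firing potentials $V_R<V_F$, and a learning
speed $\e>0$. The density $p(v,w)\ge0$ of neurons with potential $v\le V_F$ and
weight $w\in\R$ is a steady state when
\begin{equation}\label{eq:main}
\left\{\begin{aligned}
&\p_v\big[(\mu(w)-v)p\big]+\e\,\p_w\big[(K(w)N(w)\bar N-w)p\big]-a\,\p_v^2p
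 =N(w)\,\delta(v-V_R),\\
&\mu(w)=I(w)+w\sigma(\bar N),\qquad N(w)=-a\,\p_vp(V_F,w),\qquad
 \bar N=\int_\R N(w)\,dw,\\
&p(V_F,w)=p(-\infty,w)=p(v,\pm\infty)=0,
\end{aligned}\right.
\end{equation}
and its weight distribution $H$ is normalized:
\begin{equation}\label{eq:norm}
H(w):=\int_{-\infty}^{V_F}p(v,w)\,dv,\qquad \int_\R H(w)\,dw=1.
\end{equation}
The equation holds in the sense of distributions. The subnetwork of weight $w$
receives the current $\mu(w)$ and has activity $N(w)$. It is inhibitory when
$w<0$.

Throughout, the input $I$, the response $\sigma$ and the learning strength $K$ are
measurable and satisfy
\begin{gather}
I\ \text{is bounded},\qquad
\sigma:[0,\infty)\to[0,\infty)\ \text{is continuous},\label{as:I}\\
wK(w)>0\ \text{ for } w\neq0,\qquad 0<K_m\le|K|\le K_M\ \text{ a.e.}\label{as:K}
\end{gather}
This covers the setting of \cite[Theorem~6.1]{PSW}, where in addition $I$ is
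continuous, $K$ is piecewise $C^1$, and $\sigma$ is either the identity or a
bounded nondecreasing $C^2$ function. We write $x_\pm=\max(\pm x,0)$.

\section{Stationary profile of one subnetwork}
\label{sec:single}

We first take the current to be a given number $\mu\in\R$. It is convenient to
normalize the stationary profile by its firing rate. Following
\cite[(3.2), (3.7)]{CCP}, we set
\begin{equation}\label{eq:q}
q_\mu(v)=\frac1a\int_{\max(v,V_R)}^{V_F}e^{\frac{(u-\mu)^2-(v-\mu)^2}{2a}}\,du,
\qquad T(\mu)=\int_{-\infty}^{V_F}q_\mu(v)\,dv .
\end{equation}

\begin{lemma}[Profile with a given firing rate]\label{lem}
For $\mu\in\R$ and $N\ge0$, the only solution of
\[
\big[(\mu-v)P-aP'\big]'=N\delta(v-V_R),\qquad P(V_F)=0,\qquad -aP'(V_F)=N
\]
is $P=Nq_\mu$, and it vanishes at $-\infty$. The function $T$ is finite, positive,
continuous and decreasing.
\end{lemma}

\begin{proof}
Integrated from $V_F$, the problem reads $(\mu-v)P-aP'=N\one_{v>V_R}$ with
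$P(V_F)=0$. The solution of this first order equation is $Nq_\mu$, which is a
multiple of a Gaussian for $v<V_R$. The substitution $v=u-as$ in \eqref{eq:q}
gives
\begin{equation}\label{eq:T}
T(\mu)=\int_0^\infty f_\mu(s)\,ds,\qquad
f_\mu(s)=\int_{V_R}^{V_F}e^{s(u-\mu)-as^2/2}\,du .
\end{equation}
The integrand is positive, continuous and decreasing in $\mu$. It has Gaussian
decay in $s$, locally uniformly in $\mu$. The claims on $T$ follow.
\end{proof}

The number $T(\mu)$ is the mean interspike time. The profile of mass one and its
firing rate are
\[
Q_\mu=\frac{q_\mu}{T(\mu)},\qquad r(\mu)=\frac1{T(\mu)} .
\]
For $\mu=I(w)+w\sigma(\bar N)$, these are the quantities called
$Q_{\bar N,I}(\cdot,w)$ and $N_{\bar N,I}(w)$ in \cite{PSW}.

\section{Weight distributions generated by learning}
\label{sec:learning}

We return to the full model. The following statement contains Theorem~6.1 and
Proposition~6.2 of \cite{PSW}. There, part (ii) is obtained for $b=0$, $I'\ge0$
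and $\sigma(\bar N)=\bar N$.

\begin{theorem}[Steady weights under Hebbian learning]\label{th:main}
Assume \eqref{as:I} and \eqref{as:K}. Then \eqref{eq:main}--\eqref{eq:norm} has
infinitely many nonnegative solutions that do not depend on $\e$, of the form
\begin{equation}\label{eq:form}
p(v,w)=H(w)\,Q_{\mu(w)}(v),\qquad
H(w)=\frac{w}{\bar N\,K(w)\,r(\mu(w))}\,\one_A(w),\qquad A\subset\R .
\end{equation}
More precisely, for every $b\ge0$:
\begin{itemize}
\item[(i)] there is such a solution with $A=(-\varphi,-b)$ for some
$\varphi\in(b,\infty)$;
\item[(ii)] there is only one if $\sigma$ is nondecreasing and $I$ is
nondecreasing on $(-\infty,0)$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof.}
By \eqref{as:K}, $dm=\frac{w}{K(w)}\,dw$ is a positive measure whose density is
comparable to $|w|$. For a bounded set $A$ with $m(A)>0$, define
\[
n_A=\sqrt{m(A)},\qquad N_A(w)=\frac{w\,\one_A(w)}{K(w)\,n_A},\qquad
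p_A(v,w)=N_A(w)\,q_{I(w)+w\sigma(n_A)}(v).
\]
We claim that $p_A$ solves \eqref{eq:main} for every $\e$. Its activity is $N_A$,
and its total activity is $\int N_A=m(A)/n_A=n_A$. The learning flux
$(KN_An_A-w)\,p_A$ is zero, because the first factor vanishes on $A$ and the
second one outside $A$. What is left of the equation holds by Lemma~\ref{lem}.

Clearly $p_A$ has the form \eqref{eq:form}. It is the only solution of that form
for the set $A$: such a solution has $N=w\one_A/(K\bar N)$, and integration gives
$\bar N^2=m(A)$.

Let $\langle g\rangle_A=m(A)^{-1}\int_Ag\,dm$ denote the average of $g$ over $A$.
The total mass of $p_A$ is
\begin{equation}\label{eq:mass}
M(A)=n_A\,\langle\tau_A\rangle_A,\qquad\text{where}\quad
\tau_A(w)=T\big(I(w)+w\sigma(n_A)\big).
\end{equation}
Thus the only condition to meet is $M(A)=1$.

\subsection{End of the proof of Theorem~\ref{th:main}}
\label{sec:end}

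Fix $b\ge0$ and let $A=(-\varphi,-b)$. As $\varphi$ runs over $(b,\infty)$, the
number $n_A$ increases strictly and continuously from $0$ to $\infty$.

\medskip\noindent
(i) While $\varphi$ stays bounded, $\tau_A$ stays bounded on $A$. Hence $M(A)$ is
continuous in $\varphi$ by dominated convergence, and $M(A)\to0$ as
$\varphi\to b$. Since $w\sigma(n_A)\le0$ on $A$, we also have
\[
M(A)\ge n_A\,T(\|I\|_\infty)\longrightarrow\infty
\qquad\text{as }\varphi\to\infty .
\]
So $M(A)=1$ for some $\varphi$. Different values of $b$ give different supports,
and therefore different solutions.

\medskip\noindent
(ii) Let $B=(-\varphi',-b)$ with $\varphi'>\varphi$. Then
\[
\langle\tau_A\rangle_A\le\langle\tau_A\rangle_B\le\langle\tau_B\rangle_B .
\]
The first inequality holds because $\tau_A$ is nonincreasing on $(-\infty,0)$ and
$B\setminus A$ lies to the left of $A$. The second holds because
$w\sigma(n_B)\le w\sigma(n_A)$ for $w<0$. As $n_A<n_B$, we get $M(A)<M(B)$, so the
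value $1$ is taken only once. This proves Theorem~\ref{th:main}.\qed

\subsection{All steady states have this form}
\label{sec:all}

Formula \eqref{eq:form} is used in \cite{PSW} as an ansatz. We add here that it is
also necessary. Adapting \cite[Definition~2.1]{CCP}, we call \emph{weak steady
state} a pair of nonnegative integrable functions $(p,N)$ that satisfies
\eqref{eq:norm}, $NH\in L^1_{\rm loc}(\R)$ and
\begin{equation}\label{eq:weak}
\iint p\,\big[(\mu-v)\p_v\phi+a\,\p_v^2\phi+\e(KN\bar N-w)\p_w\phi\big]\,dv\,dw
=\int N(w)\big[\phi(V_F,w)-\phi(V_R,w)\big]\,dw
\end{equation}
for all smooth $\phi$ with compact support in $(-\infty,V_F]\times\R$. This is
\eqref{eq:main} after integration by parts.

\begin{proposition}[Necessity of the ansatz]\label{pr:all}
Assume \eqref{as:I}, \eqref{as:K} and $\e>0$. Every weak steady state has the form
\eqref{eq:form} for some measurable set $A$, and is a weak steady state for every
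other value of $\e$.
\end{proposition}

\begin{proof}
Take $\phi=\eta(v/R)\chi(w)$, where $\eta,\chi\in C_c^\infty(\R)$ and $\eta=1$ near
$0$. As $R\to\infty$, the function $(\mu-v)\p_v\phi+a\p_v^2\phi$ stays bounded and
tends to zero pointwise. Hence $j=(KN\bar N-w)H$ satisfies $\int j\chi'=0$, and
$j$ is a.e.\ constant. Let $\theta>0$. Since $N+H$ is integrable, we have
$|w|(N+H)<\theta$ on a subset of $\{|w|>1\}$ of positive measure. There
$|j|\le K_M\bar N\theta^2+\theta$, so $j=0$. Because $p\ge0$, it follows that
$(KN\bar N-w)p=0$ a.e., and $\e$ drops out of \eqref{eq:weak}.

By Lemma~\ref{lem}, $Nq_\mu$ also satisfies \eqref{eq:weak} without the term in
$\e$. Subtract the two identities and take $\phi=\chi(w)\int_{-\infty}^v\psi$,
with $\psi$ smooth and compactly supported in $(-\infty,V_F]$. Using a countable
dense family of such $\psi$, we find for a.e.\ $w$ that
\[
\int(p-Nq_\mu)\big[(\mu-v)\psi+a\psi'\big]\,dv=0\qquad\text{for all such }\psi .
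\]
The bracket can be any function in $C_c^\infty(-\infty,V_F)$, as one sees by
solving for $\psi$ from the left. Therefore $p=Nq_\mu$ and $H=NT(\mu)$. In
particular $\bar N>0$, and $j=0$ gives $N=w/(K\bar N)$ a.e.\ on $A=\{N>0\}$. This
is \eqref{eq:form}.
\end{proof}

\section{The network with fixed weights}
\label{sec:fixed}

Formula \eqref{eq:T} also gives the results of \cite{PSW} on the network without
learning. In this section $\e=0$ and $\Delta=V_F-V_R$. By Lemma~\ref{lem}, the
stationary states are exactly the functions $p=Nq_\mu$ with
\begin{equation}\label{eq:fixed}
N(w)=H(w)\,r\big(I(w)+w\sigma(\bar N)\big),\qquad \int N=\bar N,\qquad\int H=1 .
\end{equation}

\subsection{Existence}

The next result contains \cite[Theorem~3.1]{PSW}, with a first moment in place of
the second. The fixed point map is the one used there.

\begin{theorem}[Stationary states for given weights]
Assume \eqref{as:I} and let $H$ be a probability density. Suppose either that
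$\sigma$ is bounded and $\int w_+H<\infty$, or that $H$ is supported in
$(-\infty,0]$. Then \eqref{eq:fixed} has a solution. In the second case it is
unique if $\sigma$ is nondecreasing.
\end{theorem}

\begin{proof}
For $s\le1/(1+\mu_+)$, the exponent in \eqref{eq:T} is at least $-|V_R|-1-a/2$.
Thus $r(\mu)\le C(1+\mu_+)$. By dominated convergence,
$\Psi(n)=\int H\,r(I+w\sigma(n))\,dw$ is continuous, positive and bounded on
$[0,\infty)$, so it has a fixed point. Under the assumptions for uniqueness,
$\Psi$ is nonincreasing.
\end{proof}

Monotonicity of $\sigma$ is a standing assumption in \cite{PSW}, and uniqueness
can fail without it. Indeed, in the inhibitory case $\Psi=F\circ\sigma$ with $F$
strictly decreasing, and any smooth $\sigma\ge0$ with $\sigma(F(1))=1$ and
$\sigma(F(2))=2$ gives two fixed points.

\subsection{Discrimination of inputs}

We now obtain \cite[Theorem~5.1]{PSW} with an explicit constant. We use a lower
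bound on the slope of $r$, followed by the absorption argument of \cite{PSW}.

\begin{theorem}[Discrimination inequality]
Let $0\le\sigma\le\sigma_M$ be Lipschitz. Let $N_I$ and $N_J$ solve
\eqref{eq:fixed} for the same $H$ and for bounded inputs $I$ and $J$. Set
\[
L(w)=e^{-\frac{(\|I\|_\infty+\sigma_Mw_-)^2+(\|J\|_\infty+\sigma_Mw_-)^2}{a}},
\qquad \kappa=\|\sigma'\|_\infty\int|w|LH,\qquad c=\frac{e^{-V_F^2/a}}{2\Delta},
\]
and assume $\kappa<\infty$. Then
\[
\int|N_I-N_J|\,dw\ \ge\ \frac{c}{1+c\kappa}\int LH\,|I-J|\,dw .
\]
\end{theorem}

\begin{proof}
From \eqref{eq:T} we have $-T'(\mu)=\int_0^\infty sf_\mu(s)\,ds$, and so
\[
T(\mu)^2=2\int_0^\infty f_\mu(s)\int_0^sf_\mu(t)\,dt\,ds
\le-2\|f_\mu\|_\infty\,T'(\mu).
\]
Moreover $\|f_\mu\|_\infty\le\Delta\,e^{(V_F-\mu)_+^2/(2a)}
\le\Delta\,e^{(V_F^2+\mu_-^2)/a}$. Hence
$r'(\mu)=-T'/T^2\ge c\,e^{-\mu_-^2/a}$. This is at least $cL(w)$ for all $\mu$
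between $I(w)+w\sigma(\bar N_I)$ and $J(w)+w\sigma(\bar N_J)$. It follows that
\[
|N_I-N_J|\ge cLH\,\big(|I-J|-|w|\,\|\sigma'\|_\infty|\bar N_I-\bar N_J|\big).
\]
Integrate in $w$ and use $|\bar N_I-\bar N_J|\le\int|N_I-N_J|$.
\end{proof}

\subsection{Attainable output signals}

By \eqref{eq:fixed}, a probability density $S$ is the output $N/\bar N$ of some
stationary state exactly when there is $n>0$ with
\begin{equation}\label{eq:out}
n\int S(w)\,T\big(I(w)+w\sigma(n)\big)\,dw=1 .
\end{equation}
In that case $\bar N=n$ and $H=nS\,T(\mu)$. For $\mu\le V_R$, completing the square
in \eqref{eq:T} gives
\begin{equation}\label{eq:gauss}
\tfrac12\,e^{(V_R-\mu)^2/(2a)}\le\frac{T(\mu)}{\Delta\sqrt{2\pi/a}}
\le e^{(V_F-\mu)^2/(2a)} .
\end{equation}
The decay assumed in \cite[Theorem~4.1]{PSW} is
$\int_{-\infty}^0e^{-\gamma w}S<\infty$ with $\gamma>\sigma_M\Delta/a$, and this is
not enough. Take $I=0$, $\sigma=1$ and $S=\lambda e^{\lambda w}\one_{w<0}$ with
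$\lambda>\gamma$. The assumption holds, but by \eqref{eq:gauss} the integral in
\eqref{eq:out} is infinite for every $n$. The conclusion does hold under Gaussian
decay, by the argument of \cite{PSW}.

\begin{proposition}[Outputs with Gaussian decay]
Assume \eqref{as:I} and $\sigma\le\sigma_M$. Let $S$ be a probability density with
$\int_{-\infty}^0e^{\gamma w^2}S<\infty$ for some $\gamma>\sigma_M^2/(2a)$. Then $S$
is the output of a stationary state. If $S$ is supported in $(-\infty,0]$ and
$\sigma$ is nondecreasing, then $H$ and $\bar N$ are unique.
\end{proposition}

\begin{proof}
The integrand in \eqref{eq:out} lies between $S\,T(\|I\|_\infty+\sigma_Mw_+)$ and
$S\,T(-\|I\|_\infty-\sigma_Mw_-)$. The latter is integrable by \eqref{eq:gauss}. So
the left side of \eqref{eq:out} passes continuously from $0$ to $\infty$. Under
the assumptions for uniqueness it is strictly increasing.
\end{proof}

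\section{Selection of the interval by small noise}
\label{sec:noise}

To choose among the states of Theorem~\ref{th:main}, the authors of \cite{PSW} take
$K=-1$ on $w<0$ and add a diffusion $\nu>0$ in $w$, with no flux at $w=0$. A formal
separation of time scales leads them to a closed equation for $H$, which we take
as given. Its steady states are the probability densities $H\in C^1(-\infty,0]$
such that
\begin{equation}\label{eq:noise}
\nu H'=-(w+n\rho H)H,\qquad \rho(w)=r\big(I(w)+w\sigma(n)\big),\qquad
n=\int_{-\infty}^0\rho H .
\end{equation}
The following result contains \cite[Theorem~7.1]{PSW}. We prove it by solving
\eqref{eq:noise} with the Hopf--Cole substitution \cite{Hopf,Cole}.

\begin{theorem}[Vanishing noise]
Assume \eqref{as:I}, with $I$ continuous and with $I$ and $\sigma$ nondecreasing.
For every $\nu>0$, some probability density $H_\nu$ solves \eqref{eq:noise}. For
any choice of these solutions, $H_\nu$ converges in $L^1$ as $\nu\to0$ to the
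distribution of Theorem~\ref{th:main} with $b=0$ and $K=-1$ on $w<0$. Its support
is $[-\sqrt2\,\bar N,0]$.
\end{theorem}

\begin{proof}
Note that $0<\rho\le r_M:=r(\|I\|_\infty)$. Set
\[
U(w)=n\int_{-\infty}^w\rho H,\qquad
G(w)=\int_{-\infty}^w\rho(z)\,e^{-z^2/(2\nu)}\,dz .
\]
The differential equation says that $He^{(U+w^2/2)/\nu}$ is constant, so that
$(e^{U/\nu})'$ is a constant multiple of $G'$. The last condition in
\eqref{eq:noise} says that $U(0)=n^2$. For $n>0$, \eqref{eq:noise} is therefore
equivalent to $e^{U/\nu}=1+(e^{n^2/\nu}-1)\,G/G(0)$. Differentiating, and putting
$z=w-\nu s$ in $G(w)$, we write this as
\begin{equation}\label{eq:explicit}
\frac1{nH}=X+Y,\qquad
X(w)=\int_0^\infty\rho(w-\nu s)\,e^{ws-\nu s^2/2}\,ds,\qquad
Y(w)=\frac{G(0)\,e^{w^2/(2\nu)}}{\nu\,(e^{n^2/\nu}-1)} .
\end{equation}
Dropping $X$ and using $e^x-1\le xe^x$, we get
\begin{equation}\label{eq:tail}
H(w)\le\frac n{G(0)}\,e^{(n^2-w^2/2)/\nu}.
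\end{equation}
Fix $\nu$, and define $H$ by \eqref{eq:explicit} for each $n>0$. By
\eqref{eq:tail}, its mass is continuous in $n$ and tends to $0$ with $n$. The mass
is also at least $n/r_M$, so it equals $1$ for some $n$. This proves existence.

Now let $\nu\le1$, and let $H_\nu$ be any solution of mass one, with activity
$n_\nu$. Then $n_\nu\le r_M$. Put $R=2r_M$. There is $r_m>0$, independent of $\nu$,
such that $\rho\ge r_m$ on $[-R-1,0]$. Hence $G(0)/\sqrt\nu$ lies between two
positive constants. By \eqref{eq:tail}, $H_\nu\le C\nu^{-1/2}e^{-w^2/(4\nu)}$ for
$w\le-R$, so the mass of $H_\nu$ on $(-\infty,-R)$ tends to zero. It follows that
$\liminf_{\nu\to0} n_\nu\ge r_m$. On $[-R,0]$ we have $X\ge r_me^{-R-1/2}$, so
$H_\nu$ is uniformly bounded there for small $\nu$.

Take any sequence $\nu\to0$ along which $n_\nu$ has a limit $n_0$; necessarily
$n_0>0$. For each $w<0$,
\[
X(w)\to\frac{r(I(w)+w\sigma(n_0))}{|w|},\qquad
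\nu\log Y(w)\to\frac{w^2}2-n_0^2 .
\]
Let $A=(-\sqrt2\,n_0,0)$, so that $n_A=n_0$. Then $Y\to0$ on $A$ and $Y\to\infty$
for $w<-\sqrt2\,n_0$. Thus $H_\nu\to N_A\tau_A$ a.e., and also in $L^1$ by the
bounds above. In particular $M(A)=1$. By Theorem~\ref{th:main}(ii) this determines
$A$, so the whole family converges.
\end{proof}

\section{Conclusions and perspectives}

The steady states of the learning model are determined by their support, which is
subject to one scalar condition. Written as in \eqref{eq:mass}, this condition
yields infinitely many inhibitory states by the intermediate value theorem. For
nondecreasing $I$ and $\sigma$, a comparison of averages shows that exactly one of
them is carried by an interval with a given right endpoint.

The lower bound on $M(A)$ uses $w\le0$. We have not studied purely excitatory
supports, which are the subject of \cite[Proposition~6.3]{PSW} and of simulations
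in \cite{HHZ}. Nor have we addressed the stability of the steady states, or a
rigorous derivation of \eqref{eq:noise} from the time-dependent model.

\begin{thebibliography}{99}

\bibitem{BH} N.~Brunel and V.~Hakim, \emph{Fast global oscillations in networks of
integrate-and-fire neurons with low firing rates}, Neural Comput., 11 (1999),
pp.~1621--1671.

\bibitem{CCP} M.~J.~C\'aceres, J.~A.~Carrillo and B.~Perthame, \emph{Analysis of
nonlinear noisy integrate \& fire neuron models: blow-up and steady states},
J. Math. Neurosci., 1 (2011), art.~7; arXiv:1010.4683.

\bibitem{CR} J.~A.~Carrillo and P.~Roux, \emph{Nonlinear partial differential
equations in neuroscience: from modelling to mathematical theory},
arXiv:2501.06015.

\bibitem{Cole} J.~D.~Cole, \emph{On a quasi-linear parabolic equation occurring in
aerodynamics}, Quart. Appl. Math., 9 (1951), pp.~225--236.

\bibitem{HHZ} Q.~He, J.~Hu and Z.~Zhou, \emph{A structure preserving numerical
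scheme for Fokker--Planck equations of structured neural networks with learning
rules}, arXiv:2109.04667.

\bibitem{Hebb} D.~O.~Hebb, \emph{The Organization of Behavior}, Wiley, New York,
1949.

\bibitem{Hopf} E.~Hopf, \emph{The partial differential equation
$u_t+uu_x=\mu u_{xx}$}, Comm. Pure Appl. Math., 3 (1950), pp.~201--230.

\bibitem{PSW} B.~Perthame, D.~Salort and G.~Wainrib, \emph{Distributed synaptic
weights in a LIF neural network and learning rules}, Phys. D, 353--354 (2017),
pp.~20--30; arXiv:1706.05796.

\bibitem{Siegert} A.~J.~F.~Siegert, \emph{On the first passage time probability
problem}, Phys. Rev., 81 (1951), pp.~617--623.

\bibitem{VL} R.~D.~Vilela and B.~Lindner, \emph{Are the input parameters of
white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV?},
arXiv:0912.2366.

\bibitem{ZWZ} P.~Zhang, Y.~Wang and Z.~Zhou, \emph{A spectral method for a
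Fokker--Planck equation in neuroscience with applications in neural networks with
learning rules}, arXiv:2305.00275.

\end{thebibliography}

\end{document}
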